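# AN ACCELERATED COMPOSITE ALGORITHM FOR MONOTONE SPLIT EQUILIBRIUM PROBLEMS AND VARIATIONAL INEQUALITIES, WITH MATCHING DETERMINISTIC LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

*Split problems ask for an equilibrium in one Hilbert space whose image under a bounded linear operator $A$ is an equilibrium in another. Zheng and Liou proved strong convergence, without a rate, for a solvable split problem made of two monotone equilibrium problems and two variational inequalities with inverse strongly monotone operators. We keep their conditions on the bifunctions and assume only that the operators are monotone and Lipschitz. Our algorithm converges strongly to the same nearest solution, and the residuals of all four subproblems are $O(1/n)$ with an explicit constant, and $o(1/n)$ on each instance. Step $n$ uses $A$, $A^*$ and each resolvent once, with resolvent parameter $n$, and makes $O(n)$ operator evaluations and projections. In infinite dimension, with $\|A\|$ and the Lipschitz constants at most one, no deterministic method reaches a given residual with a smaller worst-case order of products with $A$ and $A^*$, resolvent calls, total resolvent parameter, or operator evaluations. The earlier algorithm cannot guarantee a residual of smaller order than $n^{-1/2}$.*

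**Keywords:** split problem, equilibrium, variational inequality, strong convergence, oracle complexity.

**MSC2020:** 47H05, 47J25, 65K15, 68Q17, 90C33.

## 1. Introduction

Many models in economics and engineering require one decision to be in equilibrium in two systems that are linked by a linear map. Let $C$ and $Q$ be nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be linear and bounded. The simplest such model is the split feasibility problem [7], which asks for $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1}$$

Its standard solver is Byrne's CQ method [5]. Later work replaced $C$ and $Q$ by the solution sets of variational inequalities, monotone inclusions and equilibrium problems [8, 14, 20].

For a closed convex subset $D$ of a Hilbert space $H$, a bifunction $\phi:D\times D\to\mathbb R$ and an operator $g:D\to H$, put

$$\mathrm{EP}(\phi)=\{x\in D:\phi(x,v)\ge0\ \ \forall v\in D\},\qquad \mathrm{VI}(D,g)=\{x\in D:\langle g(x),v-x\rangle\ge0\ \ \forall v\in D\}.$$

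Given $f_1:C\to H_1$, $f_2:Q\to H_2$, $\psi:C\times C\to\mathbb R$ and $\varphi:Q\times Q\to\mathbb R$, we look for a point of

$$\Omega=\{x\in \mathrm{VI}(C,f_1)\cap \mathrm{EP}(\psi):\ Ax\in \mathrm{VI}(Q,f_2)\cap \mathrm{EP}(\varphi)\}. \tag{2}$$

Zheng and Liou [28] studied the Halpern-type iteration

$$x_{n+1}=P_C(I-\alpha_1f_1)J^\psi_{\lambda_1}\big[\gamma_n\hat u+(1-\gamma_n)\big(x_n-\beta A^*(Ax_n-P_Q(I-\alpha_2f_2)J^\varphi_{\lambda_2}Ax_n)\big)\big], \tag{3}$$

where $J$ denotes the resolvent. They assume that $\Omega\ne\emptyset$, that $f_i$ is $\mu_i$-inverse strongly monotone, and that $\psi,\varphi$ satisfy conditions (ep1)–(ep4) below. Their parameters satisfy $0<\alpha_i<2\mu_i$, $\lambda_i>0$, $0<\beta<1/\|A\|^2$, $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\gamma_{n-1}/\gamma_n\to1$. Their Theorem 3.1 states that $x_n\to P_\Omega\hat u$ strongly, and gives no rate.

We measure how well a point solves the four subproblems by the residual

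$$r(x)=\Big(\|x-J_1^{f_1}x\|^2+\|x-J_1^{\psi}x\|^2+\|Ax-J_1^{f_2}Ax\|^2+\|Ax-J_1^{\varphi}Ax\|^2\Big)^{1/2}. \tag{4}$$

It vanishes exactly on $\Omega$. Its first and third terms are equivalent to the usual projection residuals of the variational inequalities (Lemma 2.2).

Fast residual rates are known for a single problem. Halpern's iteration [12] has fixed-point residual $O(1/n)$ for a nonexpansive mapping [13, 18, 25], and this is optimal [24]. A recent variant combines strong convergence with an $o(1/n)$ residual [27]. Anchored extragradient methods achieve $O(1/n)$ for one monotone Lipschitz equation or variational inequality [6, 26].

These results do not give the same rate for (4), because the residual of a composition can be as small as the square of the residual of a factor. For two lines meeting at the origin at angle $\theta$, a unit vector on the first has residual $\sin^2\theta$ for the composed projections, but distance $\sin\theta$ from the second line. For (1), accelerated gradient methods [3] give $\operatorname{dist}(Ax_n,Q)=O(1/n)$, but for (2) they would need projections onto the unknown solution sets. Other rates for intersections, such as those in [1], assume an error bound.

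In this paper we construct an algorithm that converges strongly to $P_\Omega\hat u$ and satisfies

$$r(x_n)\le \frac{60\sqrt{1+\|A\|^2}\ \operatorname{dist}(\hat u,\Omega)}{n},\qquad n\,r(x_n)\to0 .$$

We assume $\Omega\neq\emptyset$, conditions (ep1)–(ep4), and that $f_1,f_2$ are monotone and Lipschitz. No error bound is needed. We also prove lower bounds for all deterministic methods in infinite dimension, and they hold already for inverse strongly monotone operators.

The table gives the worst-case orders needed to reach $r(x)\le\varepsilon$ when $\|A\|$ and the Lipschitz constants are at most one and $\operatorname{dist}(\hat u,\Omega)\le R$.

| Resource | Algorithm 3.1, at most | Any deterministic method, at least | Iteration (3), at least |
|---|---|---|---|
| products with $A$, $A^*$ | $R/\varepsilon$ | $R/\varepsilon$ | $(R/\varepsilon)^2$ |
| resolvents of $\psi$, $\varphi$ | $R/\varepsilon$ | $R/\varepsilon$ | $(R/\varepsilon)^2$ |
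| sum of resolvent parameters | $(R/\varepsilon)^2$ | $(R/\varepsilon)^2$ | $(R/\varepsilon)^2$ |
| evaluations of $f_1$, $f_2$ | $(R/\varepsilon)^2$ | $(R/\varepsilon)^2$ | $(R/\varepsilon)^2$ |

In particular, the $O(1/\varepsilon)$ evaluation bound for one variational inequality does not extend to the split problem.

Several ingredients are borrowed. The outer step is the primal–dual step of [11, 19], combined with Halpern's anchoring. The inner loop is Korpelevich's extragradient method [15] with Nemirovski's averaging [22]. Saving expensive operations through a warm-started inner loop is the sliding technique of Lan and coauthors [16, 17]. The papers [9, 16, 17] are the closest in method, and they obtain separate complexity bounds for the parts of a composite problem, measured by objective values or gap functions. The lower bounds use the resisting oracle of [23], and the instance for Theorem 3.2(i) adapts the classical chain for linear equations [21].

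To our knowledge, the rate for (4) together with strong convergence to the nearest solution is new, as are the lower bounds in Theorem 3.2(ii) and (iii).

## 2. Preliminaries

In this section $D$ is a nonempty closed convex subset of a real Hilbert space $H$.

**Notations:** An operator $g:D\to H$ is *monotone* if $\langle g(x)-g(y),x-y\rangle\ge0$ for all $x,y\in D$. It is *$\mu$-inverse strongly monotone* ($\mu$-ism) if this inner product is at least $\mu\|g(x)-g(y)\|^2$, and *firmly nonexpansive* if it is $1$-ism. A $\mu$-ism operator is monotone and $(1/\mu)$-Lipschitz. The metric projection onto $D$ is denoted by $P_D$. Product spaces carry the usual Hilbert norm.

**Conditions:** We use the following conditions on $\phi:D\times D\to\mathbb R$, required for all $x,y,w\in D$.

(ep1) $\phi(x,x)=0$.

(ep2) $\phi(x,y)+\phi(y,x)\le0$.

(ep3) $\limsup_{t\downarrow0}\phi(tw+(1-t)x,y)\le\phi(x,y)$.

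(ep4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

**Tools:** The following facts can be found in [2].

(i) A point $y\in D$ equals $P_Dx$ if and only if $\langle x-y,v-y\rangle\le0$ for all $v\in D$. The mapping $2P_D-I$ is nonexpansive.

(ii) If $T$ is nonexpansive, then $(I-T)/2$ is firmly nonexpansive. If $T$ is firmly nonexpansive, so is $I-T$.

(iii) If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.

(iv) $2\langle a-b,b-c\rangle=\|a-c\|^2-\|a-b\|^2-\|b-c\|^2$.

We need three lemmas.

**Lemma 2.1** ([4, 10]). *Let $\phi$ satisfy (ep1)–(ep4) and let $\lambda>0$. For each $a\in H$ there is exactly one point $y=J^\phi_\lambda a\in D$ such that*

$$\lambda\phi(y,v)+\langle v-y,y-a\rangle\ge0\qquad\forall v\in D. \tag{5}$$

*The mapping $J^\phi_\lambda$ is firmly nonexpansive, and its fixed point set is the closed convex set $\mathrm{EP}(\phi)$.*

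By (5) and (ep2), the point $y=J^\phi_\lambda a$ satisfies

$$\lambda\phi(v,y)\le\langle a-y,y-v\rangle\qquad\forall v\in D. \tag{6}$$

If $g:D\to H$ is monotone and Lipschitz, then $(x,y)\mapsto\langle g(x),y-x\rangle$ satisfies (ep1)–(ep4). We write $J^g_\lambda$ for its resolvent. By Tool (i), $y=J_\lambda^g a$ if and only if $y=P_D(a-\lambda g(y))$.

**Lemma 2.2.** *Let $g:D\to H$ be monotone and $L$-Lipschitz. For $x\in H$ put $y=J_1^gx$ and $w=P_D(x-g(P_Dx))$. Then*

$$\|x-w\|\le(1+L)\|x-y\|,\qquad \|x-y\|\le(1+L)\|x-w\|.$$

*Proof.* Since $y=P_D(x-g(y))$, we have $\|y-w\|\le L\|y-P_Dx\|\le L\|y-x\|$. Since $w=J_1^g(x+g(w)-g(P_Dx))$, we also have $\|y-w\|\le L\|w-P_Dx\|\le L\|w-x\|$. The triangle inequality gives both claims. □

Next we define an explicit substitute for $J^g_\lambda$. Given $\lambda>0$ and $a,s\in H$, put $m=\lceil\lambda L\rceil+1$, $F(v)=\lambda g(v)+v-a$ and $t_0=P_Ds$. Compute

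$$h_j=P_D\big(t_{j-1}-\tfrac1mF(t_{j-1})\big),\qquad t_j=P_D\big(t_{j-1}-\tfrac1mF(h_j)\big),\qquad j=1,\dots,m,$$

and set

$$\mathrm{EG}^g_\lambda(a,s)=\Big(\frac1m\sum_{j=1}^mh_j,\ t_m\Big)\in D\times D.$$

The operator $g$ is evaluated $2m$ times, always at points of $D$. The standard extragradient estimate [22] gives (6) up to a term that will telescope.

**Lemma 2.3.** *Let $g:D\to H$ be monotone and $L$-Lipschitz, and let $(y,s^+)=\mathrm{EG}^g_\lambda(a,s)$. Then, for all $v\in D$,*

$$\lambda\langle g(v),y-v\rangle\le\langle a-y,y-v\rangle+\tfrac12\big(\|s-v\|^2-\|s^+-v\|^2\big). \tag{7}$$

*Proof.* The operator $F/m$ is $1$-Lipschitz. This and Tool (i) give

$$\begin{aligned}
\tfrac1m\langle F(h_j),t_j-v\rangle&\le\langle t_{j-1}-t_j,t_j-v\rangle,\\
\tfrac1m\langle F(t_{j-1}),h_j-t_j\rangle&\le\langle t_{j-1}-h_j,h_j-t_j\rangle,\\
\tfrac1m\langle F(h_j)-F(t_{j-1}),h_j-t_j\rangle&\le\tfrac12\|h_j-t_{j-1}\|^2+\tfrac12\|h_j-t_j\|^2.
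\end{aligned}$$

Adding these inequalities and using Tool (iv), we obtain

$$\tfrac1m\langle F(h_j),h_j-v\rangle\le\tfrac12\big(\|t_{j-1}-v\|^2-\|t_j-v\|^2\big).$$

By monotonicity,

$$\langle F(h_j),h_j-v\rangle\ge\lambda\langle g(v),h_j-v\rangle+\langle h_j-a,h_j-v\rangle,$$

and the right side is a convex function of $h_j$. Now sum over $j$, apply Jensen's inequality, and use $\|t_0-v\|\le\|s-v\|$. □

## 3. Main results

From now on $f_1:C\to H_1$ and $f_2:Q\to H_2$ are monotone and $L$-Lipschitz, and $\psi,\varphi$ satisfy (ep1)–(ep4). Put $H=H_1\times H_2$ and $D=C\times Q$. On $D$ define

$$f(\xi,\eta)=(f_1(\xi),f_2(\eta)),\qquad \phi\big((\xi,\eta),(\bar\xi,\bar\eta)\big)=\psi(\xi,\bar\xi)+\varphi(\eta,\bar\eta).$$

Then $f$ is monotone and $L$-Lipschitz, and $\phi$ satisfies (ep1)–(ep4). Uniqueness in Lemma 2.1 gives $J^\phi_\lambda(\xi,\eta)=(J^\psi_\lambda\xi,J^\varphi_\lambda\eta)$.

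Elements of $H^2=H\times H$ are written $v=(v',v'')$. Define $E:H_1\to H$ and $K:H_1\to H^2$ by

$$Ex=(x,Ax),\qquad Kx=(Ex,Ex).$$

Fix $\kappa\ge\sqrt{1+\|A\|^2}$, and put

$$\beta=\frac1{4\kappa^2},\qquad \sigma_n=\sum_{k=1}^nk^2\ge\frac{n^3}3.$$

**Algorithm 3.1.** *Choose $\hat u\in H_1$. Set $z_0=\hat u$, $p_0=0\in H^2$ and $s_0=0\in H$. For $k\ge1$ compute*

$$\tilde z_k=\tfrac1k\hat u+\big(1-\tfrac1k\big)z_{k-1},\qquad \tilde p_k=\big(1-\tfrac1k\big)^2p_{k-1},\qquad \tilde s_k=\tfrac1kEz_{k-1}+\big(1-\tfrac1k\big)s_{k-1}, \tag{8}$$

*and then*

$$\begin{aligned}
&a_k=K(\tilde z_k-\beta K^*\tilde p_k)+\tilde p_k,\\
&(y_k',s_k)=\mathrm{EG}^f_k(a_k',\tilde s_k),\qquad y_k''=J^\phi_k a_k'',\\
&p_k=a_k-y_k,\qquad z_k=\tilde z_k-\beta K^*p_k.
\end{aligned} \tag{9}$$

*The $n$-th output is*

$$x_n=\frac1{\sigma_n}\sum_{k=1}^nk^2z_k. \tag{10}$$

**Theorem 3.1.** *Suppose that $\Omega\ne\emptyset$, and put $x^*=P_\Omega\hat u$ and $R=\|\hat u-x^*\|$. Then Algorithm 3.1 has the following properties.*

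(i) *$x_n\to x^*$ strongly.*

(ii) *$r(x_n)\le60\kappa R/n$ for all $n\ge1$, and $n\,r(x_n)\to0$.*

(iii) *The point $x_n$ can be computed with $n$ products with each of $A$ and $A^*$, with $n$ resolvents of each of $\psi$ and $\varphi$ (with parameters $1,\dots,n$), and with at most $Ln(n+1)+4n$ evaluations of each of $f_1$ and $f_2$. At most $Ln(n+1)+5n$ projections onto each of $C$ and $Q$ are used.*

*Proof.* For $v,y\in D^2$ put

$$\Phi(v,y)=\langle f(v'),y'-v'\rangle+\phi(v'',y'').$$

This bifunction satisfies (ep1)–(ep4), and its resolvent acts separately on the four coordinates. Hence

$$r(x)=\|Kx-J_1^\Phi Kx\|,\qquad \Omega=K^{-1}(\mathrm{EP}(\Phi)). \tag{11}$$

In particular, $\Omega$ is closed and convex.

Let $M=I-\beta KK^*$. Since $\|K\|^2\le2\kappa^2$, we have $\frac12I\le M\le I$. Write $\|p\|_M^2=\langle Mp,p\rangle$, and put $\bar y_n=\sigma_n^{-1}\sum_{k=1}^nk^2y_k\in D^2$.

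*Step 1. The coupling error.* By (9),

$$y_k=K\tilde z_k-\beta KK^*\tilde p_k+\tilde p_k-p_k=Kz_k+M(\tilde p_k-p_k). \tag{12}$$

Since $k^2\tilde p_k=(k-1)^2p_{k-1}$, multiplying by $k^2$ and summing gives $\sigma_n(Kx_n-\bar y_n)=n^2Mp_n$. Therefore

$$\|Kx_n-\bar y_n\|\le\frac{3\|p_n\|}{n}. \tag{13}$$

*Step 2. The basic inequality.* Let $x\in H_1$ and $v\in D^2$ be arbitrary, and put $w=Kx-v$. Adding (6) and (7) with $\lambda=k$, we get

$$k\Phi(v,y_k)\le\langle p_k,y_k-v\rangle+\tfrac12\big(\|\tilde s_k-v'\|^2-\|s_k-v'\|^2\big).$$

By (12), $y_k-v=K(z_k-x)+M(\tilde p_k-p_k)+w$. Also $\beta K^*p_k=\tilde z_k-z_k$. Multiplying by $2\beta k$ therefore yields

$$\begin{aligned}
2\beta k^2\Phi(v,y_k)\le{}&2k\langle\tilde z_k-z_k,z_k-x\rangle+2\beta k\langle Mp_k,\tilde p_k-p_k\rangle\\
&+\beta k\big(\|\tilde s_k-v'\|^2-\|s_k-v'\|^2\big)+2\beta k\|p_k\|\|w\|.
\end{aligned} \tag{14}$$

We estimate the first three terms by means of (8). For the first,

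$$\begin{aligned}
2k\langle\tilde z_k-z_k,z_k-x\rangle
&=2(k-1)\langle z_{k-1}-x,z_k-x\rangle+2\langle\hat u-x,z_k-x\rangle-2k\|z_k-x\|^2\\
&\le(k-1)\|z_{k-1}-x\|^2-(k+1)\|z_k-x\|^2+2\langle\hat u-x,z_k-x\rangle.
\end{aligned}$$

For the second, since $k(1-1/k)^4\le k-1$,

$$2k\langle Mp_k,\tilde p_k-p_k\rangle\le k\|\tilde p_k\|_M^2-k\|p_k\|_M^2\le(k-1)\|p_{k-1}\|_M^2-k\|p_k\|_M^2.$$

For the third, we use the convexity of $\|\cdot\|^2$, the identity $Ez_{k-1}-v'=E(z_{k-1}-x)+w'$, and $2\beta\|E\|^2\le\frac12$. These give

$$\beta k\|\tilde s_k-v'\|^2\le\beta(k-1)\|s_{k-1}-v'\|^2+\tfrac12\|z_{k-1}-x\|^2+2\beta\|w\|^2.$$

Insert the three estimates in (14) and sum over $k=1,\dots,n$. Using the convexity of $\Phi(v,\cdot)$, the bound $M\ge\frac12I$ and $z_0=\hat u$, we obtain

$$2\beta\sigma_n\Phi(v,\bar y_n)+n\|z_n-x\|^2+\frac{\beta n}2\|p_n\|^2
\le\Gamma_n(x)+2\beta\|w\|\sum_{k=1}^nk\|p_k\|+2\beta n\|w\|^2, \tag{15}$$

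where

$$\Gamma_n(x)=\frac12\|\hat u-x\|^2+\sum_{k=1}^n\Big(2\langle\hat u-x,z_k-x\rangle-\frac12\|z_k-x\|^2\Big).$$

Each summand is at most $2\|\hat u-x\|^2$, so

$$\Gamma_n(x)\le\tfrac52\,n\,\|\hat u-x\|^2. \tag{16}$$

*Step 3. Boundedness.* Take $x=x^*$ and $v=Kx^*$ in (15). Then $w=0$, and $\Phi(v,\bar y_n)\ge0$ by (11). Thus

$$\|z_n-x^*\|^2+\frac\beta2\|p_n\|^2\le\frac{\Gamma_n(x^*)}n\le\frac52R^2. \tag{17}$$

It follows that, for all $n\geq1$,

$$\|p_n\|\le5\kappa R,\qquad\|x_n-x^*\|\le2R,\qquad\|\hat u-x_n\|\le3R. \tag{18}$$

*Step 4. The residual bound.* Fix $n$ and write $r_n=r(x_n)$. Take $x=x_n$ and $v=J_1^\Phi Kx_n$ in (15), so that $\|w\|=r_n$. By (5) and (13),

$$\Phi(v,\bar y_n)\ge\langle w,\bar y_n-v\rangle=r_n^2+\langle w,\bar y_n-Kx_n\rangle\ge r_n^2-\frac{3\|p_n\|}nr_n.$$

Define

$$b_n=\|p_n\|+\frac1{n^2}\sum_{k=1}^nk\|p_k\|,\qquad c_n=\frac{\max\{\Gamma_n(x_n),0\}}n.$$

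Dividing (15) by $2\beta\sigma_n$ and using $\sigma_n\ge n^3/3$, we find

$$r_n^2\le\frac{3b_n}nr_n+\frac{6\kappa^2c_n}{n^2}+\frac3{n^2}r_n^2.$$

For $n\ge3$ this gives $(nr_n)^2\le\frac92b_n(nr_n)+9\kappa^2c_n$. Hence

$$nr_n\le\tfrac92b_n+3\kappa\sqrt{c_n}\qquad(n\ge3). \tag{19}$$

By (16) and (18), $b_n\le10\kappa R$ and $c_n\le25R^2$. So $nr_n\le60\kappa R$ for $n\ge3$.

The mapping $I-J_1^\Phi$ is nonexpansive and vanishes at $Kx^*$. Therefore $r_n\le\|K(x_n-x^*)\|\le2\sqrt2\,\kappa R$, which covers $n=1,2$.

*Step 5. Strong convergence.* The sequence $\{x_n\}$ is bounded and $r_n\to0$. If $x_{n_i}\rightharpoonup q$, then $Kx_{n_i}\rightharpoonup Kq$, so $q\in\Omega$ by (11) and Tool (iii). Tool (i) now gives

$$\limsup_{n\to\infty}\langle\hat u-x^*,x_n-x^*\rangle\le0. \tag{20}$$

Let $\hat z_n=\frac1n\sum_{k=1}^nz_k$. By (10) and summation by parts,

$$\hat z_n=\frac{\sigma_n}{n^3}x_n+\frac1n\sum_{k=1}^{n-1}\sigma_k\Big(\frac1{k^2}-\frac1{(k+1)^2}\Big)x_k.$$

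The coefficients are nonnegative. They sum to one, because the identity also holds for constant sequences. For each fixed $k$, the coefficient of $x_k$ tends to zero. Hence (20) remains true with $\hat z_n$ in place of $x_n$.

By (17),

$$\|z_n-x^*\|^2+\frac\beta2\|p_n\|^2\le\frac{R^2}{2n}+2\langle\hat u-x^*,\hat z_n-x^*\rangle.$$

Thus $z_n\to x^*$ and $p_n\to0$. The averages $x_n$ and $\hat z_n$ then also converge to $x^*$, which proves (i). Moreover $b_n\to0$, and by (18)

$$c_n\le\frac{9R^2}{2n}+6R\|\hat z_n-x_n\|\to0.$$

So (19) gives $nr_n\to0$, which completes (ii).

*Step 6. The counts.* The vector $K^*p_k$ costs one product with $A^*$, and $K^*\tilde p_k$ is a multiple of the stored vector $K^*p_{k-1}$. At step $1$ we compute $A\hat u$, and at step $k\ge2$ we compute $AK^*p_{k-1}$. The vectors $Az_{k-1}$, $A\tilde z_k$ and $AK^*\tilde p_k$ are then linear combinations of stored vectors.

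Step $k$ also uses each of $J_k^\psi$ and $J^\varphi_k$ once. It makes $2(\lceil kL\rceil+1)\le2kL+4$ evaluations of $f$, and one more projection onto $D$ than evaluations of $f$. Summing over $k$ gives (iii). □

We now turn to lower bounds. Let $H_1=H_2=X=\ell^2\times\ell^2$ and $\hat u=0$. For $R>0$, let $\mathcal P(R)$ be the class of problems (2) in which $\|A\|\le1$, the operators $f_1,f_2$ are $1$-ism, the bifunctions satisfy (ep1)–(ep4), and $\Omega$ contains a point of norm at most $R$. These problems satisfy the hypotheses of both [28] and Theorem 3.1.

One of the five data $A,f_1,f_2,\psi,\varphi$ is *hidden*. A method knows $R$, $C$, $Q$ and the other four data completely, and may use them at no cost. It learns about the hidden datum through queries of the form

$$q\mapsto(Aq,A^*q),\qquad q\mapsto f_i(q),\qquad(q,\lambda)\mapsto J^\psi_\lambda q,\qquad\text{or}\qquad(q,\lambda)\mapsto J^\varphi_\lambda q.$$

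The method is *deterministic* if each query and the output are functions of the known data and the earlier answers. These functions are arbitrary, so no linear span condition is imposed. Limits on the queries are understood to hold for every sequence of answers.

**Theorem 3.2.** *For every deterministic method making at most $n$ queries, there is a problem in $\mathcal P(R)$ on which its output $x$ satisfies:*

(i) *$r(x)\ge\dfrac R{5(n+2)}$, if the hidden datum is $A$, $\psi$ or $\varphi$;*

(ii) *$r(x)\ge\dfrac R{5\sqrt{n+2}}$, if the hidden datum is $f_1$ or $f_2$;*

(iii) *$r(x)\ge\dfrac R{5\sqrt{\Lambda+2}}$, if the hidden datum is $\psi$ or $\varphi$ and the queried parameters $\lambda$ have sum at most $\Lambda$.*

*Proof.* Each instance is built from a closed affine set $V\subset X$, fixed in advance, and a monotone Lipschitz operator $G:X\to X$.

If $f_1$ or $\psi$ is hidden, take $A=I$, $C=X$ and $Q=V$. If $f_2$ or $\varphi$ is hidden, take $A=I$, $C=V$ and $Q=X$. The hidden datum is $G$ or the bifunction $\langle Gx,y-x\rangle$, and the other three nonlinear data are zero. Then $\Omega=V\cap G^{-1}(0)$ and $J^G_\lambda=(I+\lambda G)^{-1}$. Moreover,

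$$r(x)^2\ge\delta^2+\rho^2,\qquad\text{where }\ \delta=\operatorname{dist}(x,V),\quad\rho=\|x-J_1^Gx\|. \tag{21}$$

Let $q_1,\dots,q_n$ be the query points. In (i) and (ii) we add dummy queries if necessary, and in (iii) we let $n$ be the number of queries actually made. Put $N=n+1$ and $q_N=x$.

A unit vector $e_0$ is fixed in advance. Once $q_k$ is known, we choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to $q_1,\dots,q_k$. In (i) the $e_k$ lie in $\ell^2$ and are chosen orthogonal to both components of these points. In (ii) and (iii) they lie in $X$. Thus

$$e_j\perp q_k\qquad(j\ge k). \tag{22}$$

In each case we check that the answer to the $k$-th query does not depend on later choices. It follows that the method, run on the final instance, makes exactly these queries and returns $x$.

(i) Put $c=R/\sqrt{2(n+2)}$ and $V=\{(\xi,\eta):\xi-\eta=ce_0\}$. Let $G$ be the orthogonal projection onto the span of the orthonormal vectors

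$$d_0=(0,-e_0),\qquad d_j=\tfrac1{\sqrt2}(e_{j-1},-e_j)\quad(1\le j\le N).$$

By (22), $Gq_k=\sum_{j\le k}\langle q_k,d_j\rangle d_j$, which involves only $e_0,\dots,e_k$. The same is true of $J^G_\lambda q_k=q_k-\frac\lambda{1+\lambda}Gq_k$.

Let $e=e_0+\dots+e_N$. The point $c(e,e-e_0)$ lies in $V\cap G^{-1}(0)$ and has norm $c\sqrt{2n+3}\le R$.

The vector $d=d_0+\sqrt2\sum_{j=1}^Nd_j=(e-e_N,-e)$ lies in the range of $G$. By (22),

$$\langle x,(e,-e)\rangle=\langle x,d\rangle=\langle Gx,d\rangle.$$

Since $\langle P_Vx,(e,-e)\rangle=c$, we get

$$c=\langle P_Vx-x,(e,-e)\rangle+\langle Gx,d\rangle\le\sqrt{2(n+2)}\,\big(\delta+\|Gx\|\big).$$

So $\delta+\|Gx\|\ge R/(2(n+2))$.

If a bifunction is hidden, then $\|Gx\|=2\rho$, and $\delta+2\rho\le\sqrt5\,r(x)$ by (21). This gives the claim.

If $A$ is hidden, take instead $A=A^*=G$, $C=V$, $Q=\{0\}$, and let all nonlinear data be zero. Again $\Omega=V\cap G^{-1}(0)$, and $r(x)^2=2\delta^2+2\|Gx\|^2\ge(\delta+\|Gx\|)^2$.

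(ii) Write $y^{(j)}=\langle y,e_j\rangle$. Put $c=R/\sqrt{n+2}$ and $V=\{y:y^{(0)}=c\}$. For $1\le j\le N$, let

$$W_j=\{y:y^{(0)}\le y^{(j)}\},\qquad S_j=2P_{W_j}-I.$$

The mapping $S_j$ exchanges the coordinates $y^{(0)}$ and $y^{(j)}$ when $y^{(0)}>y^{(j)}$, and otherwise leaves $y$ unchanged. Put $T=S_N\cdots S_1$ and $G=(I-T)/2$. By Tools (i) and (ii), $G$ is $1$-ism. The point $c(e_0+\dots+e_N)$ lies in $V\cap G^{-1}(0)$ and has norm $R$.

By (22), the coordinates $k,\dots,N$ of $q_k$ are zero. After $S_1,\dots,S_k$ have been applied, coordinate $0$ is therefore nonpositive, and the coordinates $k+1,\dots,N$ are still zero. The remaining mappings then do nothing. Hence $Tq_k=S_k\cdots S_1q_k$, which involves only $e_0,\dots,e_k$.

For $k=N$ the same argument shows that $(Tx)^{(0)}\le0$. So $x^{(0)}\le2\|Gx\|$, and $\|Gx\|\le2\rho$ by Lemma 2.2. Using (21), we conclude that

$$c\le\delta+x^{(0)}\le\delta+4\rho\le\sqrt{17}\,r(x).$$

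(iii) Keep the notation $y^{(j)}$. Put $c=R/\sqrt{\Lambda+2}$ and $V=\{y:y^{(0)}=c\}$. Let $\lambda_k$ be the parameter of the $k$-th query, and set $\lambda_N=1$. For $1\le j,k\le N$ define

$$d_j=e_0-\lambda_j^{-1/2}e_j,\qquad \tau_j(y)=\max\Big\{0,\ \langle d_j,y\rangle-2\sum_{l<j}\tau_l(y)\Big\},\qquad G_ky=\sum_{j=1}^k\tau_j(y)d_j,$$

where the $\tau_j$ are defined recursively. Let $G=G_N$.

Each $G_k$ is Lipschitz, and we check that it is monotone. Given $y,\bar y\in X$, put $\Delta_j=\tau_j(y)-\tau_j(\bar y)$. The function $\max\{0,\cdot\}$ is firmly nonexpansive, so

$$\Delta_j\langle d_j,y-\bar y\rangle\ge\Delta_j^2+2\Delta_j\sum_{l<j}\Delta_l.$$

Summing over $j\le k$ gives $\langle G_ky-G_k\bar y,y-\bar y\rangle\ge(\sum_{j\le k}\Delta_j)^2\ge0$.

The point $c(e_0+\sum_{j=1}^N\lambda_j^{1/2}e_j)$ is orthogonal to every $d_j$. It therefore lies in $V\cap G^{-1}(0)$, and its norm is at most $c\sqrt{\Lambda+2}=R$.

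Now let $y=(I+\lambda_kG_k)^{-1}q_k$, which exists by Lemma 2.1 and does not depend on later choices. We claim that $y=J^G_{\lambda_k}q_k$. Taking coordinates in $y+\lambda_kG_ky=q_k$ and using (22), we find

$$y^{(k)}=\lambda_k^{1/2}\tau_k(y),\qquad y^{(j)}=0\quad(j>k).$$

Thus $\langle d_k,y\rangle=y^{(0)}-\tau_k(y)$, and the definition of $\tau_k$ gives

$$y^{(0)}\le2\sum_{l\le k}\tau_l(y). \tag{23}$$

For $j>k$ we have $\langle d_j,y\rangle=y^{(0)}$, so (23) forces $\tau_j(y)=0$. Hence $Gy=G_ky$, which proves the claim.

Finally take $k=N$, so that $y=J_1^Gx$. Then $x^{(0)}-y^{(0)}=\sum_{l\le N}\tau_l(y)$, and (23) gives $x^{(0)}\le3(x^{(0)}-y^{(0)})\le3\rho$. Therefore $c\le\delta+3\rho\le\sqrt{10}\,r(x)$. □

**Remark 3.1.** Let $0<\varepsilon\le R/20$, and consider a deterministic method that guarantees $r(x)\le\varepsilon$ on $\mathcal P(R)$. By Theorem 3.2, in the worst case it needs at least $R/(10\varepsilon)$ queries to each of $A$, $\psi$ and $\varphi$. It also needs at least $R^2/(50\varepsilon^2)$ evaluations of each $f_i$, and a parameter sum of at least $R^2/(50\varepsilon^2)$ for each bifunction. Algorithm 3.1 with $\kappa=\sqrt2$ and $L=1$ attains all these orders together, in $\lceil85R/\varepsilon\rceil$ steps.

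Iteration (3), started at $x_0=\hat u$, evaluates $f_1$ once per step. For any prescribed parameters it therefore needs at least $R^2/(50\varepsilon^2)$ steps in the worst case, and each step uses $A$, $A^*$ and both resolvents. This justifies the table in Section 1. The hard instances depend on $n$, so they do not conflict with $n\,r(x_n)\to0$ on a fixed instance.

For the split equilibrium problem the inner loop disappears.

**Algorithm 3.2.** *Choose $\hat u\in H_1$. Set $z_0=\hat u$, $\xi_0=0\in H_1$ and $\eta_0=0\in H_2$. For $k\ge1$ put $\theta_k=(1-1/k)^2$ and compute*

$$\begin{aligned}
&\tilde z_k=\tfrac1k\hat u+\big(1-\tfrac1k\big)z_{k-1},\qquad w_k=\tilde z_k-\beta\theta_k(\xi_{k-1}+A^*\eta_{k-1}),\\
&\xi_k=(I-J^\psi_k)(w_k+\theta_k\xi_{k-1}),\qquad \eta_k=(I-J^\varphi_k)(Aw_k+\theta_k\eta_{k-1}),\\
&z_k=\tilde z_k-\beta(\xi_k+A^*\eta_k).
\end{aligned}$$

*Define $x_n$ by (10).*

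**Corollary 3.1.** *Let $\Omega_1=\{x\in\mathrm{EP}(\psi):Ax\in\mathrm{EP}(\varphi)\}$ be nonempty. Then the outputs of Algorithm 3.2 converge strongly to $P_{\Omega_1}\hat u$. The residual*

$$\big(\|x_n-J_1^\psi x_n\|^2+\|Ax_n-J_1^\varphi Ax_n\|^2\big)^{1/2}$$

*is at most $60\kappa\operatorname{dist}(\hat u,\Omega_1)/n$ and is $o(1/n)$.*

*Proof.* Repeat the proof of Theorem 3.1 with $K=E$, $\Phi=\phi$ and $p_k=(\xi_k,\eta_k)$. The terms containing $s_k$ and $\tilde s_k$ are now absent from (14). They contributed only nonnegative terms to the right side of (15), so (15) still holds. Steps 1, 3, 4 and 5 are unchanged. □

Each step of Algorithm 3.2 makes the same number of calls as a step of [28, Algorithm 3.2]. When $f_1=f_2=0$, the residual in Corollary 3.1 is at least $r(x_n)/\sqrt2$, because the resolvents take values in $C$ and $Q$. Theorem 3.2(iii) therefore shows that the growth of the parameters is essential. With bounded parameters, no deterministic method guarantees a smaller order than $n^{-1/2}$ after $n$ resolvent calls.

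**Algorithm 3.3.** *Choose $\hat u\in H_1$. Set $z_0=\hat u$ and $p_0=s_0=0\in H$. For $k\ge1$ compute (8), and then*

$$a_k=E(\tilde z_k-\beta E^*\tilde p_k)+\tilde p_k,\quad(y_k,s_k)=\mathrm{EG}^f_k(a_k,\tilde s_k),\quad p_k=a_k-y_k,\quad z_k=\tilde z_k-\beta E^*p_k.$$

*Define $x_n$ by (10).*

**Corollary 3.2.** *Let $\Omega_2=\{x\in\mathrm{VI}(C,f_1):Ax\in\mathrm{VI}(Q,f_2)\}$ be nonempty. Then the outputs of Algorithm 3.3 converge strongly to $P_{\Omega_2}\hat u$. The residual*

$$\big(\|x_n-J_1^{f_1}x_n\|^2+\|Ax_n-J_1^{f_2}Ax_n\|^2\big)^{1/2}$$

*is at most $60\kappa\operatorname{dist}(\hat u,\Omega_2)/n$ and is $o(1/n)$.*

*Proof.* Repeat the proof of Theorem 3.1 with $K=E$, $\Phi(v,y)=\langle f(v),y-v\rangle$, $v'=v$ and $w'=w$. □

## 4. Conclusion

We have strengthened the theorem of Zheng and Liou for solvable split problems whose bifunctions satisfy (ep1)–(ep4). The operators need only be monotone and Lipschitz, the limit is still the nearest solution, and all four residuals are $O(1/n)$ uniformly and $o(1/n)$ on each instance. The number of resolvents and of products with $A$ and $A^*$ needed for accuracy $\varepsilon$ falls from order at least $\varepsilon^{-2}$ to order $\varepsilon^{-1}$. On the class $\mathcal P(R)$ these counts are optimal among deterministic methods, as are the number of operator evaluations and the total resolvent parameter.

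The algorithm requires upper bounds for $\|A\|$ and $L$, and the rates concern the residual, not the distance to the solution. We have not determined the optimal number of projections onto $C$ and $Q$, the optimal dependence on $\|A\|$ and $L$, or the complexity of randomized methods.

## REFERENCES

[1] *P. Barros, V. Guigues, R. Behling and L.-R. Santos*, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451, 2026.

[2] *H. H. Bauschke and P. L. Combettes*, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[3] *A. Beck and M. Teboulle*, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci., **2**(2009), 183-202.

[4] *E. Blum and W. Oettli*, From optimization and variational inequalities to equilibrium problems, Math. Student, **63**(1994), 123-145.

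[5] *C. Byrne*, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl., **18**(2002), 441-453.

[6] *Y. Cai, A. Oikonomou and W. Zheng*, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, Proc. 41st International Conference on Machine Learning, 2024.

[7] *Y. Censor and T. Elfving*, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms, **8**(1994), 221-239.

[8] *Y. Censor, A. Gibali and S. Reich*, Algorithms for the split variational inequality problem, Numer. Algorithms, **59**(2012), 301-323.

[9] *Y. Chen, G. Lan and Y. Ouyang*, Accelerated schemes for a class of variational inequalities, Math. Program., **165**(2017), 113-149.

[10] *P. L. Combettes and S. A. Hirstoaga*, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal., **6**(2005), 117-136.

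[11] *Y. Drori, S. Sabach and M. Teboulle*, A simple algorithm for a class of nonsmooth convex-concave saddle-point problems, Oper. Res. Lett., **43**(2015), 209-214.

[12] *B. Halpern*, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc., **73**(1967), 957-961.

[13] *J. He and Q.-L. Dong*, Convergence rate of the Halpern iterations with possibly distinct anchor and initial guess, arXiv:2606.05630, 2026.

[14] *Z. He*, The split equilibrium problem and its convergence algorithms, J. Inequal. Appl., **2012**(2012), Article number 162.

[15] *G. M. Korpelevich*, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody, **12**(1976), 747-756.

[16] *G. Lan, S. Lee and Y. Zhou*, Communication-efficient algorithms for decentralized and stochastic optimization, Math. Program., **180**(2020), 237-284.

[17] *G. Lan and Y. Ouyang*, Mirror-prox sliding methods for solving a class of monotone variational inequalities, arXiv:2111.00996, 2021.

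[18] *F. Lieder*, On the convergence rate of the Halpern-iteration, Optim. Lett., **15**(2021), 405-418.

[19] *I. Loris and C. Verhoeven*, On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty, Inverse Probl., **27**(2011), Article number 125007.

[20] *A. Moudafi*, Split monotone variational inclusions, J. Optim. Theory Appl., **150**(2011), 275-283.

[21] *A. Nemirovski*, Information-based complexity of linear operator equations, J. Complexity, **8**(1992), 153-175.

[22] *A. Nemirovski*, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim., **15**(2004), 229-251.

[23] *A. Nemirovski and D. Yudin*, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[24] *J. Park and E. K. Ryu*, Exact optimal accelerated complexity for fixed-point iterations, Proc. 39th International Conference on Machine Learning, 2022.

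[25] *S. Sabach and S. Shtern*, A first order method for solving convex bilevel optimization problems, SIAM J. Optim., **27**(2017), 640-660.

[26] *T. Yoon and E. K. Ryu*, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, Proc. 38th International Conference on Machine Learning, 2021, 12098-12109.

[27] *S. Zhang, X. Zhou and J. Zhang*, SAHM: Second-order accelerated Halpern-type method with $o(1/k)$ fixed-point residual rate, arXiv:2611.37074, 2026.

[28] *W.-B. Zheng and Y.-C. Liou*, Composite algorithms for split equilibrium problems and variational inequalities.
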